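# Efficient-Adam with Averaging: Minimax-Optimal Iteration Complexity under Two-Way Quantization and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient-Adam is a parameter-server version of Adam with quantization and error feedback in both directions. Chen, Shen, Liu and Luo proved that it reaches $\mathbb E\|\nabla F\|^2\le\varepsilon$ in $O(d^3/\varepsilon^2)$ iterations, up to a floor linear in the absolute quantization error $r$. Their bound does not improve with the number $N$ of workers. We leave the iteration unchanged and output an average of consecutive iterates. For a $\nu$-Hölder Hessian, the leading term of the complexity becomes $O(N^{-1}\varepsilon^{-(4+3\nu)/(2+2\nu)})$ and the floor becomes $O(r^{2+2\nu})$, with no dimension or logarithmic factors. The case $\nu=0$ needs only the original assumptions. A Lipschitz Hessian gives $O(N^{-1}\varepsilon^{-7/4})$ and $O(r^4)$. Relative quantization errors and message delays affect only a lower-order term. We prove a matching lower bound for all randomized algorithms with bounded stochastic gradients, and we show that the exponent of the floor is optimal. With a fixed grid quantizer, each link carries $\tilde O(d/\varepsilon)$ bits in total.

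## I. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ F(x)=\mathbb E_\xi[f(x,\xi)],\tag{1}$$

where $F$ is smooth and possibly nonconvex. Stochastic gradients are sampled by $N$ workers, which communicate through a server. When $d$ is large, the messages must be compressed.

Chen et al. [1] introduced Efficient-Adam for this setting. Every worker computes its own Adam step and quantizes it. The server averages these messages and quantizes again. Both sides store their quantization errors and add them to later messages.

The main theorem of [1] guarantees $\mathbb E\|\nabla F\|^2\le\varepsilon+O(r)$ after $O(d^3/\varepsilon^2)$ iterations, where $r$ measures the absolute errors of the quantizers. The relative errors multiply the leading term, and $N$ does not appear. The conclusion of [1] asks for a linear speedup and for an analysis of delays.

We address both questions and determine the optimal leading term. The contributions are as follows.

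- **Iteration complexity.** Theorem 1 gives a dimension-free bound with linear speedup for every Hölder exponent $\nu\in[0,1]$ of the Hessian. For $\nu=1$, the leading term is $O(N^{-1}\varepsilon^{-7/4})$ and the floor is $O(r^4)$. The leading term depends neither on the quantizers nor on the delays.
- **Bit complexity.** For fixed $N$, the total traffic on a link falls from $\tilde O(d^4/\varepsilon^2)$ bits in [1] to $\tilde O(d/\varepsilon)$ bits in expectation (Corollary 1).
- **Optimality.** Under the same bounded-gradient assumption, no algorithm has a better leading term, even with unlimited communication (Theorem 2). No output rule has a floor with a better exponent (Theorem 3).

The usual analysis of error feedback applies the descent lemma to a virtual iterate $z_t$, and pays $L\|x_t-z_t\|$ because the gradient is taken at $x_t$. We instead compare the iterates with a smoothed curve, defined by a nonlinear boundary value problem. Along that curve, the error term that is linear in the Hessian becomes part of an exact derivative. Only Taylor remainders are left, even if the quantization errors are adversarial.

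## II. Related Work

**Table I.** Leading number of stochastic gradients per worker needed for $\mathbb E\|\nabla F\|^2\le\varepsilon$. A dagger marks a Lipschitz-Hessian assumption. The criterion in [15] is $\mathbb E\|\nabla F\|\le\sqrt\varepsilon$.

| Method | Adam-type | Compressed links | Leading term | Floor |
|---|---|---|---|---|
| Tang et al. [4] | no | both | $N^{-1}\varepsilon^{-2}$ | $r^2$ |
| Sahu et al. [5] | no | uplink | $N^{-1}\varepsilon^{-2}$ | $r^2$ |
| Huang et al. [6] | no | both | $N^{-1}\varepsilon^{-2}$ | not treated |
| Li et al. [7] | yes | uplink | $N^{-1}\varepsilon^{-2}$ | not treated |
| Sadiev et al. [15]† | no | uplink | $\tilde O(\varepsilon^{-7/4})$ | not treated |
| Chen et al. [1] | yes | both | $d^3\varepsilon^{-2}$ | $r$ |
| Theorem 1, $\nu=0$ | yes | both | $N^{-1}\varepsilon^{-2}$ | $r^2$ |
| Theorem 1, $\nu=1$† | yes | both | $N^{-1}\varepsilon^{-7/4}$ | $r^4$ |

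Stich et al. [2] analyzed error feedback through virtual iterates, and Stich and Karimireddy [3] treated delays in the same way. We use their device. Linear speedup at the rate $\varepsilon^{-2}$ is known for compressed SGD [4]–[6] and for compressed AMSGrad [7]. Wang et al. [8] studied AMSGrad with two-way compression. The bounds of [4] and [5] allow absolute errors and contain their square.

A Lipschitz Hessian permits the rate $\varepsilon^{-7/4}$ on one machine. Fang et al. [9] obtained it, up to logarithms, by averaging SGD over a period in which the iterates move little. Our output rule follows their idea. Cutkosky and Mehta [10] obtained the rate with normalized, extrapolated momentum. The randomized reduction of [11] also attains it, and [12] applies that reduction to a clipped, randomly scaled Adam. The passage from averaged gradients to the gradient at an average appears in [11], and for Hölder Hessians in [13]. Yang et al. [14] showed that averaging reduces the effect of unbiased rounding on strongly convex problems.

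The closest compressed result we know is Theorem 2 of Sadiev et al. [15], which combines [10] with EF21. It allows heterogeneous objectives and unbounded gradients, and it needs no tuning. However, it compresses only the uplink. Its leading coefficient also contains the noise level divided by the squared contraction parameter, a term that does not decrease with $N$.

Building on [16], Arjevani et al. proved the lower bounds $\varepsilon^{-2}$ [17] and $\varepsilon^{-7/4}$ [18] under bounded variance. Their oracles return rare values that grow as $\varepsilon\to0$, so they do not satisfy the bounded-gradient assumption of [1]. Our construction keeps the chain structure and soft projection of [16], but applies the projection block by block. It reveals one hidden sign per query, as in the convex lower bounds of [19].

## III. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants.

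**Assumption 1.** $F$ is continuously differentiable and $F(x_1)-\inf F\le\Delta$. Conditionally on the rounds before $t$, the stochastic gradients $g_t^{(1)},\dots,g_t^{(N)}$ are independent and satisfy

$$\mathbb E g_t^{(i)}=\nabla F(x_t),\qquad \|g_t^{(i)}\|\le G,\qquad \mathbb E\|g_t^{(i)}-\nabla F(x_t)\|^2\le\sigma^2 .$$

The last condition always holds with $\sigma=G$, so it adds nothing to the hypotheses of [1]. We take $\sigma\le G$. The workers need not have the same noise distribution.

**Assumption 2.** There are $\nu\in[0,1]$ and $\rho>0$ such that every $y$ has a symmetric matrix $H_y$ with

$$\|\nabla F(y+a)-\nabla F(y)-H_ya\|\le\rho\|a\|^{1+\nu}\qquad\text{for all }a .$$

An $L$-Lipschitz gradient, as assumed in [1], gives $\nu=0$, $\rho=L$ and $H_y=0$. A $\nu$-Hölder Hessian with constant $\rho$ gives the condition with $H_y=\nabla^2F(y)$.

**Definition 1.** A random point $x$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla F(x)\|^2\le\varepsilon$.

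**Definition 2.** A map $\mathcal Q$ is a *$(\delta,\delta')$-quantizer*, with $\delta\in(0,1]$ and $\delta'\ge0$, if $\|x-\mathcal Q(x)\|\le(1-\delta)\|x\|+\delta'$ for all $x$. It is a *compressor* if $\delta'=0$.

**Example 1.** Let $\mathcal Q^h$ round each coordinate toward zero to a multiple of $h$. Its error is at most $\min\{\|x\|,h\sqrt d\}$. Hence it is a $(\delta,\delta h\sqrt d)$-quantizer for every $\delta\in(0,1]$.

**Remark 1.** The definition in [1] also requires $\|\mathcal Q(x)\|\le(2-\delta)\|x\|$. Our upper bounds do not use this. Example 1 satisfies it, so Corollary 1 and Theorem 3 also hold within that class.

## IV. Efficient-Adam with Averaged Output

The server uses a $(\delta_s,\delta_s')$-quantizer $\mathcal Q_s$, and the workers use a $(\delta_w,\delta_w')$-quantizer $\mathcal Q_w$. For a window length $W$, define

$$\bar x_s=\frac1W\sum_{k=0}^{W-1}x_{s+k},\qquad V_s=\frac1W\sum_{k=0}^{W-1}\|x_{s+k}-\bar x_s\|^2 .$$

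**Algorithm 1 (server).** Set $e_1=0$. For $t=1,\dots,T$:

1. Let $\hat q_t$ be $1/N$ times the sum of the messages that arrive in round $t$.
2. Broadcast $\tilde q_t=\mathcal Q_s(\hat q_t+e_t)$.
3. Set $e_{t+1}=\hat q_t+e_t-\tilde q_t$ and $x_{t+1}=x_t-\tilde q_t$.

*Output.* Draw $s,s'$ independently and uniformly from $\{1,\dots,T-W\}$. Return $x_{\rm out}=\bar x_s$ if $V_s\le V_{s'}$, and $x_{\rm out}=\bar x_{s'}$ otherwise.

**Algorithm 2 (worker $i$).** Set $m_0^{(i)}=0$, $v_0^{(i)}=\epsilon\mathbf 1$ and $e_1^{(i)}=0$. For $t=1,\dots,T$:

1. Recover $x_t$ from the broadcasts and sample $g_t^{(i)}$.
2. Set $v_t^{(i)}=\theta_tv_{t-1}^{(i)}+(1-\theta_t)[g_t^{(i)}]^2$ and $m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)}$.
3. Set $u_t^{(i)}=\alpha_tm_t^{(i)}/\sqrt{v_t^{(i)}}$ and send $q_t^{(i)}=\mathcal Q_w(u_t^{(i)}+e_t^{(i)})$.
4. Set $e_{t+1}^{(i)}=u_t^{(i)}+e_t^{(i)}-q_t^{(i)}$.

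If every message arrives in its own round, this is exactly the iteration of [1]. The output rule needs no communication. It needs $O(d)$ memory when $s,s'$ are drawn in advance.

We also let workers fall behind. By the end of round $t$, the server has received the first $k_i(t)\le t$ messages of worker $i$. The counts $k_i(t)$ are nondecreasing in $t$ and may depend on anything generated up to that round.

### A. Complexity Analysis

**Assumption 3.** As in [1], $\theta_t=1-\theta/T$ and $\alpha_t=\alpha/\sqrt T$. Here $\theta\in(0,1]$, $\beta\in[0,1)$ and $\epsilon>0$. The mean backlog satisfies $\frac1N\sum_i(t-k_i(t))\le\tau$ for all $t$.

The synchronous case is $\tau=0$. Define

$$r=\frac{\delta_s'}{\delta_s}+\frac{\delta_w'}{\delta_s\delta_w},\qquad D=\frac{\tau+1/\delta_w}{\delta_s}+\frac1{1-\beta},\qquad \kappa=2\sqrt{1+\frac{\theta G^2}{\epsilon}} .$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\varepsilon>0$ satisfy $\varepsilon\ge\kappa^{2+\nu}\rho^2r^{2+2\nu}$. Set*

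$$\ell=\Big(\frac{\varepsilon}{\kappa^{2+\nu}\rho^2}\Big)^{\frac1{2+2\nu}},\qquad W=\Big\lceil\frac{\kappa^2\sigma^2}{N\varepsilon}+\frac{\kappa GD}{\sqrt\varepsilon}\Big\rceil,\qquad \eta=\frac{\kappa\ell}{W\sqrt\varepsilon},$$

*and choose $\alpha$ so that $\alpha_t=\eta\sqrt\epsilon/2$. If*

$$T\ge W\Big(3\kappa^2+\frac{\Delta}{\ell\sqrt\varepsilon}\Big),$$

*then $\mathbb E\|\nabla F(x_{\rm out})\|^2\le C\varepsilon$. If $\nabla F$ is also $L$-Lipschitz, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2\le C(\varepsilon+\kappa L^2\ell^2).\tag{2}$$

The condition on $\varepsilon$ says that the error floor is $O(\kappa^{2+\nu}\rho^2r^{2+2\nu})$. For $\nu=0$ and $\rho=L$, the right side of (2) is $O(\varepsilon)$. In that case the result also holds for a uniformly chosen iterate, which is the point analyzed in [1].

**Remark 2.** At fixed $\theta$, our bound depends polynomially on $1/\epsilon$ through $\kappa$, whereas the bound of [1] depends on it logarithmically. Theorem 1 has the better dependence on $\varepsilon$, $N$, $d$ and $r$ for each fixed $\epsilon$, but it is not uniformly stronger as $\epsilon\to0$. Proposition 1 shows that a rate faster than $T^{-1/2}$ cannot have logarithmic dependence on $\epsilon$. For any $\epsilon$, the choice $\theta\le\epsilon/G^2$ gives $\kappa\le3$. It does so by keeping the coordinatewise step sizes within a factor of three.

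The remaining results use the quantity

$$K_\varepsilon=\Delta\,\rho^{\frac1{1+\nu}}\,\varepsilon^{-\frac{2+\nu}{2+2\nu}} .$$

Theorem 1 tolerates a grid much coarser than one step, so most transmitted coordinates can be zero. We encode a message in $h\mathbb Z^d$ as a list of increments $\pm h$, each labelled by its round and coordinate. Nothing is sent for a zero message.

**Corollary 1.** *In Theorem 1, let $\nabla F$ be $L$-Lipschitz, $\tau=0$, $\sigma=G$ and $K_\varepsilon\ge1$. Take $\mathcal Q_s=\mathcal Q_w=\mathcal Q^h$ with $h=\ell/(2\sqrt d)$ and $\delta_s=\delta_w=1$, and take the smallest admissible $T$. Over the $T$ rounds, the expected number of bits sent by each worker, and broadcast by the server, is*

$$O\Big(d\Big(\frac{L\Delta}{\varepsilon}+NK_\varepsilon\Big)\log(dT)\Big),$$

*with a constant depending only on $\beta$ and $\kappa$.*

Compressors have $r=0$, so they produce no floor.

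**Corollary 2.** *Let Assumptions 1–3 hold with two compressors, $\theta\le\epsilon/G^2$, $\varepsilon\le G^2$ and $K_\varepsilon\ge1$. With suitable $\alpha$ and $W$, the output is $\varepsilon$-stationary after*

$$T=O\Big(K_\varepsilon\Big(\frac{\sigma^2}{N\varepsilon}+\frac{GD}{\sqrt\varepsilon}\Big)\Big)$$

*iterations. For a $\rho$-Lipschitz Hessian this is*

$$O\Big(\frac{\sqrt\rho\,\Delta\sigma^2}{N\varepsilon^{7/4}}+\frac{\sqrt\rho\,\Delta GD}{\varepsilon^{5/4}}\Big).$$

### B. Lower Bounds

**Theorem 2.** *Let $\nu\in[0,1]$ and $\sigma\le G$. Suppose $K_\varepsilon\ge C$, $\sigma^2\ge C\varepsilon\log K_\varepsilon$ and $G^2\ge C\varepsilon K_\varepsilon$. Consider any randomized algorithm that accesses $F$ through at most $cK_\varepsilon\sigma^2/\varepsilon$ stochastic gradients. In a suitable dimension, there is an instance satisfying Assumptions 1 and 2 on which its output is not $\varepsilon$-stationary.*

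For $\nu>0$ and fixed positive parameters, these conditions hold for all small $\varepsilon$. For $\nu=0$, the last one reads $G^2\ge C\rho\Delta$. An iteration uses $N$ gradients. Under these conditions, Corollary 2 is therefore minimax optimal up to an absolute constant whenever $ND\le\sigma^2/(G\sqrt\varepsilon)$.

**Theorem 3.** *Let $h=\max\{\delta_s'/\delta_s,\delta_w'/\delta_w\}>0$. There are quantizers with these parameters and two functions on $\mathbb R$ satisfying Assumptions 1 and 2, with exact gradients, for which the following holds. For any hyperparameters, any $T$, and any point $x$ computed from a synchronous run, one of the two functions has*

$$\mathbb E|F'(x)|^2\ge\tfrac12\min\{\rho h^{1+\nu}/40,\ G,\ \Delta/h\}^2 .$$

Since $\delta_sr/2\le h\le r$, the exponent $2+2\nu$ of the floor is optimal.

**Proposition 1.** *Let $d=N=1$, $\beta=0$, $\theta=1/2$, $T\ge2$ and $\epsilon=1/T$, with no quantization or delay. For every $\alpha>0$ there is an instance with $G=\Delta=1$, whose gradient and Hessian are $C$-Lipschitz, with the following property. With probability at least $1/4$, we have $F'=T^{-1/4}/80$ on the convex hull of $x_2,\dots,x_T$.*

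Here $\log(1/\epsilon)=\log T$, and for $W\le T/2$ the output involves $x_1$ with probability $O(1/T)$. Hence no tuning of $\alpha$ and $W$ gives a bound $\mathrm{polylog}(1/\epsilon)\,T^{-a}$ with $a>1/2$.

## V. Conclusion

With an averaged output, Efficient-Adam attains the optimal leading complexity for every smoothness level from a Lipschitz gradient to a Lipschitz Hessian. Two-way quantization and bounded backlogs leave that term unchanged, and the error floor has the optimal exponent. We have not shown that the lower-order term, the powers of $\kappa$, or the factor $1/\delta_s$ in the workers' part of $r$ are optimal. Heterogeneous objectives, and workers that skip iterates, are not covered.

## Appendix A. Proof of the Upper Bounds

**Notation 1.** The hypotheses of Theorem 1 are in force, and $\lesssim$ hides an absolute constant. Put $\gamma=\kappa^2/(2T)$, so that $\gamma W\le1/6$ and $T\ge12W$. Let

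$$P_t^{(i)}=\operatorname{diag}\Big(\alpha\big/\sqrt{Tv_t^{(i)}}\Big),\qquad c_t^{(i)}=\frac{(P_t^{(i)}-P_{t-1}^{(i)})m_t^{(i)}}{1-\beta},\qquad u_0^{(i)}=0 .$$

The symbols $P_t$, $u_t$ and $c_t$ denote averages over the workers.

**Lemma 1.** *The diagonal entries of $P_t^{(i)}$ and $P_t$ lie in $[\eta/\kappa,\eta]$, and their logarithms change by at most $\gamma$ per round. Moreover, $\|u_t^{(i)}\|\le\eta G$, $\|c_t^{(i)}\|\le\gamma\eta G/(1-\beta)$, and*

$$u_t^{(i)}+\frac\beta{1-\beta}\big(u_t^{(i)}-u_{t-1}^{(i)}\big)=P_{t-1}^{(i)}g_t^{(i)}+c_t^{(i)}.\tag{3}$$

*Proof.* Since $(1-\theta/T)^T\ge1/4$, each coordinate of $v_t^{(i)}$ lies in $[\epsilon/4,\epsilon+\theta G^2]$. The ratio of its consecutive values lies in $[1-\theta/T,\,1+4\theta G^2/(\epsilon T)]$, so its logarithm changes by at most $\kappa^2/T$. This proves the claims for $P_t^{(i)}$, and averaging preserves them.

The norm bounds follow from $\|m_t^{(i)}\|\le G$ and $\|P_t^{(i)}-P_{t-1}^{(i)}\|\le\gamma\eta$. For (3), substitute the recursion for $m_t^{(i)}$ into $u_t^{(i)}=P_{t-1}^{(i)}m_t^{(i)}+(1-\beta)c_t^{(i)}$. ∎

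**Lemma 2.** *For $0\le t\le T$,*

$$\Big\|x_{t+1}-x_1+\sum_{k\le t}u_k\Big\|\le2r+\frac{2\eta G(\tau+1/\delta_w)}{\delta_s}.$$

*Proof.* Definition 2 and induction give $\|e_t^{(i)}\|\le E_w:=((1-\delta_w)\eta G+\delta_w')/\delta_w$. By telescoping,

$$S_t:=\sum_{k\le t}\hat q_k=\frac1N\sum_i\Big(\sum_{k\le k_i(t)}u_k^{(i)}-e^{(i)}_{k_i(t)+1}\Big).$$

Thus $\|S_t-\sum_{k\le t}u_k\|\le E:=\tau\eta G+E_w$, and so $\|\hat q_t\|\le\eta G+2E$. A second induction gives $\|e_t\|\le((1-\delta_s)(\eta G+2E)+\delta_s')/\delta_s$.

Since $x_{t+1}=x_1-S_t+e_{t+1}$, the norm in the lemma is at most $(\eta G+2E+\delta_s')/\delta_s$. Finally, $\eta G+2E\le2\eta G(\tau+1/\delta_w)+2\delta_w'/\delta_w$. ∎

We next define a virtual iterate. It includes the momentum shift of [20] and removes the most recent noise. Let

$$\xi_t=\frac1N\sum_iP_{t-1}^{(i)}\big(g_t^{(i)}-\nabla F(x_t)\big),\qquad n_1=0,\qquad n_{t+1}=\Big(1-\frac1W\Big)n_t+\xi_t,$$

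$$z_t=x_1-\sum_{k<t}u_k-\frac\beta{1-\beta}u_{t-1}+n_t,\qquad \Lambda_t=2r+3\eta GD+2\|n_t\| .$$

For real $t\in[1,T+1]$, let $x(t)=x_{\lfloor t\rfloor}$, and let $z(t)$ interpolate the $z_k$ linearly. Put $B(k)=\eta P_{k-1}^{-1}$ at integers, and interpolate the logarithms of the diagonal entries linearly. By Lemma 1, $I\preceq B\preceq\kappa I$ and $|\dot B_{jj}|\le\gamma B_{jj}$.

Write $(a,a')=\langle a,B(t)a'\rangle$, and write $|a|$ or $|a|_t$ for the associated norm. Then $\|a\|\le|a|\le\sqrt\kappa\|a\|$. Identities involving derivatives hold almost everywhere.

**Lemma 3.** *Let $\zeta=x-z$ and $b=\dot z+\eta B^{-1}\nabla F(x)$. Then $\zeta(1)=0$, and for $t<T+1$,*

$$\|\zeta(t)\|\le\Lambda_{\lfloor t\rfloor},\qquad W\|b(t)\|\le\Lambda_{\lfloor t\rfloor}.$$

*Moreover, $(\mathbb E\Lambda_k^8)^{1/8}\lesssim\ell$ for all $k\le T$.*

*Proof.* Averaging (3) gives

$$z_{k+1}-z_k=-P_{k-1}\nabla F(x_k)-c_k-n_k/W .$$

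As $D\ge2$, this increment has norm at most $\eta GD+\|n_k\|$. Lemma 2 gives $\|x_k-z_k\|\le2r+2\eta GD+\|n_k\|$. Adding the two bounds controls $\zeta$. On $(k,k+1)$,

$$b=-c_k-n_k/W+\eta\big(B(t)^{-1}-B(k)^{-1}\big)\nabla F(x_k).$$

The last term has norm at most $\gamma\eta G$, so $\gamma W\le1/6$ gives the bound on $b$.

For the moment bound we use the following case of [21, Theorem 4.1]. Suppose a Hilbert-space martingale starts at zero, has increments of norm at most $a_1$, and has conditional second moments summing to at most $a_2^2$. Then its $L^8$ norm is at most $C(a_1+a_2)$.

The $\xi_t$ are martingale differences with $\|\xi_t\|\le2\eta G$. By independence of the workers, their conditional second moments are at most $\eta^2\sigma^2/N$. Applying the inequality to $n_k=\sum_{t<k}(1-1/W)^{k-1-t}\xi_t$ gives

$$(\mathbb E\|n_k\|^8)^{1/8}\lesssim\eta G+\eta\sigma\sqrt{W/N}.$$

By the choice of parameters, each of $r$, $\eta GD$ and $\eta\sigma\sqrt{W/N}$ is at most $\ell$. ∎

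The next three lemmas hold on every sample path. The auxiliary curves may therefore depend on the whole run. We use the convention $0^0=1$.

**Lemma 4.** *There are Lipschitz curves $y,p$ on $[1,T+1]$ with $y(1)=x_1$, $p(T+1)=0$ and*

$$\dot y=\lambda p,\qquad \dot p=\lambda(y-x),\qquad \lambda=\max\{1/W,\ 8\eta\rho|p|^\nu\}.$$

*Proof.* Translate so that $x_1=0$, and let $M=\sup\|x(t)\|$. Let $\mathcal K$ be the set of continuous curves bounded in norm by $M$. Given $p^0\in\mathcal K$, compute $\lambda$ from $p^0$. This $\lambda$ is bounded uniformly over $\mathcal K$. In the variables $y^\pm=y\pm p$, the resulting linear problem is

$$\dot y^-=\lambda(x-y^-),\qquad \dot y^+=\lambda(y^+-x),\qquad y^+(T+1)=y^-(T+1),\qquad y^-(1)=-y^+(1).$$

Starting from $y^-(1)=a$, solve the first equation forward and then the second backward. Every value obtained is a convex combination of $a$ and values of $x$. So the affine map $a\mapsto-y^+(1)$ preserves the ball of radius $M$. Its linear part is $-\exp(-2\int\lambda)I$, a strict contraction.

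The linear problem thus has a unique solution. This solution satisfies $\|y^\pm\|\le M$ and depends continuously on $p^0$ in the uniform norm. The curve $p=(y^+-y^-)/2$ lies in $\mathcal K$, with a Lipschitz constant independent of $p^0$. The Arzelà–Ascoli and Schauder theorems give a fixed point of $p^0\mapsto p$. ∎

Define

$$Z=\frac{\eta\Delta}T+\frac1T\sum_{t=1}^T\Big(\frac{\kappa\Lambda_t^2}{W^2}+\eta^2\rho^2\kappa^{1+\nu}\Lambda_t^{2+2\nu}\Big).$$

**Lemma 5.** *The curve $y$ satisfies*

$$\int_1^{T+1}\Big(|\dot y|^2+\frac{|y-x|^2}{W^2}\Big)dt\lesssim TZ .$$

*Proof.* Put $w=y-x$, $X=\lambda|p|=|\dot y|$, $Y=\lambda|w|$ and $J=\int(X^2+Y^2)$. Since $\lambda\ge1/W$, it suffices to bound $J$. We estimate $\int(\dot z,\dot y)$ from both sides.

*Lower estimate.* The function $\lambda$ is Lipschitz. Let $\chi=\nu$ where $\lambda>1/W$, and $\chi=0$ elsewhere. Then

$$\dot\lambda=\chi\lambda\,\frac{\lambda(p,w)+\frac12\langle p,\dot Bp\rangle}{|p|^2}.$$

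Here $p\ne0$ wherever $\chi\ne0$, and terms containing $\chi$ are read as zero elsewhere. Consequently,

$$\frac d{dt}(\lambda Bp)=B(\lambda^2\tilde w+\omega),$$

where

$$\tilde w=w+\chi\frac{(p,w)}{|p|^2}p,\qquad \omega=\lambda B^{-1}\dot Bp+\chi\lambda\frac{\langle p,\dot Bp\rangle}{2|p|^2}p .$$

We have $(w,\tilde w)\ge|w|^2$, $|\tilde w|\le2|w|$ and $|\omega|\le\frac32\gamma X\le\lambda X/4$.

Now integrate $\langle\dot z-\dot y,\lambda Bp\rangle$ by parts. The boundary terms vanish because $z(1)=y(1)$ and $p(T+1)=0$. Since $y-z=w+\zeta$,

$$\int(\dot z,\dot y)=\int X^2+\int(w+\zeta,\lambda^2\tilde w+\omega)\ \ge\ \frac78J-\int\lambda|\zeta|\Big(2Y+\frac X4\Big).\tag{4}$$

*Upper estimate.* Introduce the potential

$$\Phi=2F(y)-\tfrac12F(y+p)-\tfrac12F(y-p).$$

Use Assumption 2 to write

$$\nabla F(y\pm p)=\nabla F(y)\pm H_yp+R_\pm,\qquad \nabla F(x)=\nabla F(y)-H_yw+R_0 .$$

The derivative of $y\pm p$ is $\lambda(p\pm w)$, so

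$$\dot\Phi/\lambda=\langle\nabla F(y),p\rangle-\langle H_yp,w\rangle-\tfrac12\langle R_+,p+w\rangle-\tfrac12\langle R_-,p-w\rangle .$$

By symmetry of $H_y$, the first two terms equal $\langle\nabla F(x)-R_0,p\rangle$. Since $\|R_\pm\|\le\rho|p|^{1+\nu}$ and $\|R_0\|\le\rho|w|^{1+\nu}$,

$$\eta\,\big|\dot\Phi-\langle\nabla F(x),\dot y\rangle\big|\le3\eta\rho\lambda|p|^\nu\max\{|p|,|w|\}^2\le\tfrac38(X^2+Y^2).$$

The boundary conditions give $\Phi(1)\le2F(x_1)-\inf F$ and $\Phi(T+1)\ge\inf F$. Also $(\dot z,\dot y)=-\eta\langle\nabla F(x),\dot y\rangle+(b,\dot y)$. Therefore

$$\int(\dot z,\dot y)\le2\eta\Delta+\frac38J+\int|b|X.\tag{5}$$

*Combination.* From (4), (5) and Young's inequality,

$$\frac J4\le2\eta\Delta+2\int|b|^2+5\int\lambda^2|\zeta|^2 .$$

Considering the cases $|p|\ge7|\zeta|$ and $|p|<7|\zeta|$ separately gives

$$\lambda^2|\zeta|^2\le\frac{X^2}{49}+\frac{|\zeta|^2}{W^2}+(56\eta\rho)^2|\zeta|^{2+2\nu}.$$

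Since $5/49<1/8$, the first term can be absorbed on the left. Lemma 3 then gives $J\lesssim TZ$. ∎

**Lemma 6.** *For $1\le s\le T-W$, put*

$$A_s=|x_{s+W}-x_s|_s^2+\frac1W\sum_{k=0}^{W-1}|x_{s+k}-x_s|_s^2,\qquad \Gamma_s=\frac1W\sum_{k=0}^{W-1}\nabla F(x_{s+k}).$$

*Then $\sum_sA_s\lesssim W^2TZ$ and $\sum_s\|\Gamma_s\|^2\lesssim\kappa TZ/\eta^2$.*

*Proof.* The norms $|\cdot|_t$ and $|\cdot|_{t'}$ agree within a factor of two when $|t-t'|\le2W$. For an integer $0\le k\le W$ and $t\in[s,s+1)$,

$$x_{s+k}-x_s=(x-y)(t+k)-(x-y)(t)+\int_t^{t+k}\dot y .$$

Square this, apply Cauchy–Schwarz, integrate over $t$ and sum over $s$. Lemma 5 gives $\sum_s|x_{s+k}-x_s|_s^2\lesssim W^2TZ$, which proves the first claim.

For the second, integrate $\eta\nabla F(x)=B(b-\dot z)$ by parts:

$$\eta W\Gamma_s=\int_s^{s+W}\big(Bb+\dot B(z-z_s)\big)dt-B(s+W)(z_{s+W}-z_s).$$

Use $z=x-\zeta$, Lemma 3, and the bounds $\|Ba\|\le\sqrt\kappa|a|$ and $\|\dot Ba\|\le\gamma\sqrt\kappa|a|$. They give

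$$\eta^2W^2\|\Gamma_s\|^2\lesssim\kappa A_s+\kappa^2\Big(\Lambda_s^2+\Lambda_{s+W}^2+\frac1W\sum_{k=0}^{W-1}\Lambda_{s+k}^2\Big).$$

Summing over $s$ completes the proof. ∎

**Proof of Theorem 1.** Let $Z_0=\kappa\ell^2/W^2$. The parameters satisfy

$$\frac{\eta\Delta}T\le Z_0=\frac{\eta^2\varepsilon}\kappa=\eta^2\rho^2\kappa^{1+\nu}\ell^{2+2\nu}.$$

By Lemma 3 and Minkowski's inequality, $(\mathbb EZ^2)^{1/2}\lesssim Z_0$.

Apply Assumption 2 at $\bar x_s$ and average over the window. The linear terms cancel, so Jensen's inequality gives

$$\|\nabla F(\bar x_s)-\Gamma_s\|\le\rho V_s^{(1+\nu)/2}.$$

The output uses the window with the smaller variance, and $\min\{V_s,V_{s'}\}^2\le V_sV_{s'}$. Hence

$$\|\nabla F(x_{\rm out})\|^2\le2\|\Gamma_s\|^2+2\|\Gamma_{s'}\|^2+2\rho^2(V_sV_{s'})^{(1+\nu)/2}.$$

Average over the independent indices $s,s'$, using concavity, $V_s\le A_s$ and Lemma 6. Then take the expectation over the run:

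$$\mathbb E\|\nabla F(x_{\rm out})\|^2\lesssim\frac{\kappa\,\mathbb EZ}{\eta^2}+\rho^2\,\mathbb E\big[(W^2Z)^{1+\nu}\big]\lesssim\varepsilon+\rho^2(\kappa\ell^2)^{1+\nu}\lesssim\varepsilon .$$

If $\nabla F$ is $L$-Lipschitz, both $\nabla F(x_s)$ and $\nabla F(x_{s+W})$ lie within $L\sqrt{2A_s}$ of $\Gamma_s$. Every $t\le T$ has the form $s$ or $s+W$, so Lemma 6 also gives (2). ∎

**Proof of Corollary 1.** Here $r=2h\sqrt d=\ell$, so Theorem 1 applies. In this proof, constants may depend on $\beta$ and $\kappa$. Fix a worker and omit its superscript.

Rounding toward zero leaves no coordinate in which $q_t$ and $e_{t+1}$ have opposite signs. Thus $\|q_t\|^2+\|e_{t+1}\|^2\le\|e_t+u_t\|^2$, and

$$\sum_t\|q_t\|^2\le T\eta^2G^2+2\sum_t\langle e_t,u_t\rangle .$$

Also $\|e_t\|_\infty<h$, which implies $\|e_t\|\le\ell$ and $\langle q_t,u_t\rangle\ge0$. Summation by parts gives

$$-\sum_t\langle e_t,u_t-u_{t-1}\rangle=-\langle e_{T+1},u_T\rangle+\sum_t\langle u_t-q_t,u_t\rangle\le\ell\eta G+T\eta^2G^2 .$$

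Now use (3). Both $e_t$ and $P_{t-1}$ are determined before round $t$, and $\gamma T=\kappa^2/2$. Therefore

$$\mathbb E\sum_t\|q_t\|^2\lesssim\ell\eta\sum_t\mathbb E\|\nabla F(x_t)\|+T\eta^2G^2+\ell\eta G .$$

We have $\eta T\lesssim K_\varepsilon\ell/\sqrt\varepsilon\lesssim\Delta/\varepsilon$, $\eta G^2\lesssim N\ell\sqrt\varepsilon$ and $\eta G\le\ell$. With (2), the right side is $O(\ell^2(L\Delta/\varepsilon+NK_\varepsilon))$.

The worker sends $\sum_t\|q_t\|_1/h\le\sum_t\|q_t\|^2/h^2$ increments, each costing $O(\log(dT))$ bits. Since $h^2=\ell^2/(4d)$, this proves the claim for the workers.

For the server, the identity $\|\mathcal Q^h(a)\|_1+\|a-\mathcal Q^h(a)\|_1=\|a\|_1$ telescopes to $\sum_t\|\tilde q_t\|_1\le\sum_t\|\hat q_t\|_1$. So the server sends no more increments than the average worker. ∎

**Proof of Corollary 2.** Here $r=0$ and $\kappa\le3$. Apply Theorem 1 with $\varepsilon/C$ in place of $\varepsilon$. The factor multiplying $W$ in the bound on $T$ is $O(K_\varepsilon)$. Rounding $W$ up costs only a constant factor, because $GD/\sqrt\varepsilon\ge1$. ∎

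## Appendix B. Proof of the Lower Bounds

**Proof of Theorem 2.**

*The function.* Write $x=(x^1,\dots,x^K)\in(\mathbb R^m)^K$, and let the initial point be $0$. Let $\varphi(a)=\sqrt{1+\|a\|^2}$. Draw $s_1,\dots,s_K$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Put $y_0=1$ and $y_k=\langle s_k,\nabla\varphi(x^k)\rangle\in(-1,1)$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Define

$$f_0(x)=\sum_{k=1}^K\varphi(x^k)-\sum_{k=1}^K\Psi(y_{k-1})(1+y_k).$$

We call the terms of the second sum *links*. Each lies in $[0,2]$, so $f_0(0)-\inf f_0\le2K$.

On any line, $\varphi$ has the form $\sqrt{a^2+t^2}$ with $a\ge1$. Its derivatives of orders one to four are therefore bounded in operator norm, independently of $m$. Each link involves at most two consecutive blocks. It follows that

$$\|\nabla f_0\|\le C\sqrt K,\qquad \|\nabla^2f_0\|\le C,\qquad \|\nabla^3f_0\|\le C .$$

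Since $\min\{\|a\|,\|a\|^2\}\le\|a\|^{1+\nu}$, Assumption 2 holds for every $\nu$ with an absolute constant.

*Large gradients.* We claim that $y_K<1/4$ implies $\|\nabla f_0\|\ge1/8$. Let $k$ be the first index with $y_k<1/4$, and let $p=\nabla\varphi(x^k)$. We have $\nabla^2\varphi(x^k)=(I-pp^\top)/\varphi(x^k)$, $\Psi(y_{k-1})=1$ and $\Psi'\ge0$. Hence block $k$ of $\nabla f_0$ is

$$\Gamma=p-\omega(I-pp^\top)s_k\qquad\text{for some }\ \omega\ge1/\varphi(x^k)=\sqrt{1-\|p\|^2}.$$

Suppose $\|\Gamma\|<1/8$. Taking the inner product with $s_k$ gives $\omega(1-y_k^2)<y_k+1/8$. Thus $-1/8<y_k<1/4$ and $\omega<2/5$. But then $\|p\|>9/10$ and $\|\Gamma\|\ge\|p\|-\omega>1/2$, a contradiction.

*The oracle.* Let $k(x)=1+\max\{0\le i<K:y_i>1/8\}$. All links after link $k(x)$ have zero gradient at $x$. Link $k(x)$ is affine in $s_{k(x)}$, and the earlier links do not involve $s_{k(x)}$.

The oracle draws $j$ uniformly from $\{1,\dots,m\}$ and drops the later links. It replaces $s_{k(x)}$ by the vector whose $j$-th entry is $m\,s_{k(x),j}$ and whose other entries vanish. It returns the gradient of the resulting expression. The substituted vector has mean $s_{k(x)}$ and norm $\sqrt m$. So the oracle is unbiased, and its error is always at most $C\sqrt m$.

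*Information.* Let $n=\lfloor m/256\rfloor$. Consider an algorithm with fewer than $Kn$ queries, and count its output as one more query. Divide the queries into at most $K$ consecutive phases of length $n$.

Define a simulated oracle which, in phase $k$, computes $k(x)$ as though $y_k,\dots,y_K\le1/8$. Its answer depends only on $x$, $s_1,\dots,s_{k-1}$, the index $j$, and the entry $s_{k,j}$.

In the simulated run, fix a query in phase $k$ and an index $i\ge k$. Condition on the algorithm's randomness, on $s_1,\dots,s_{k-1}$, and on the indices and entries exposed so far. This determines the query and at most $n$ entries of $s_i$. Those entries contribute at most $\sqrt{n/m}\le1/16$ to $y_i$. The other entries have independent uniform signs, so Hoeffding's inequality gives $\mathbb P(y_i>1/8)\le e^{-m/512}$.

The union of these events has probability at most $K^2ne^{-m/512}$, which is at most $1/2$ when $m\ge C\log(2K)$. Outside this union, the simulated and true runs coincide, and the output has $y_K\le1/8$. Hence some fixed choice of $s_1,\dots,s_K$ gives $\mathbb E\|\nabla f_0\|^2\ge1/128$ at the output.

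*Scaling.* For a large absolute constant $C_1$ and a small one $c_1$, take

$$F(x)=12\sqrt\varepsilon\,\ell_0f_0(x/\ell_0),\qquad \ell_0=C_1(\sqrt\varepsilon/\rho)^{\frac1{1+\nu}},\qquad K=\Big\lfloor\frac{K_\varepsilon}{24C_1}\Big\rfloor,\qquad m=\Big\lfloor\frac{c_1\sigma^2}\varepsilon\Big\rfloor .$$

Then Assumption 2 holds, the initial gap is at most $\Delta$, and the oracle error is at most $\sigma/2$. The hypotheses of the theorem give $K\ge1$, $m\ge C\log(2K)$ and $\|\nabla F\|\le G/2$. Thus Assumption 1 holds as well.

The output satisfies $\mathbb E\|\nabla F\|^2\ge144\varepsilon/128>\varepsilon$, and $Kn>cK_\varepsilon\sigma^2/\varepsilon$. ∎

**Proof of Theorem 3.** Use $\mathcal Q^h$ on the side that attains the maximum defining $h$, and the identity on the other side. These maps are admissible by Example 1. Start at $x_1=0$. With exact gradients all workers send the same message, so every iterate lies in $h\mathbb Z$.

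Let $\psi(a)=-\cos(2\pi a)$ on $[0,1/2]$, extended by $-1$ on the left and $1$ on the right. Then

$$|\psi'(a)-\psi'(a')|\le\min\{2\pi,4\pi^2|a-a'|\}\le40|a-a'|^\nu .$$

With $g=\min\{\rho h^{1+\nu}/40,G,\Delta/h\}$, define

$$F_1'(x)=g\,\psi(x/h),\qquad F_2'(x)=g\,\psi(x/h-1/2).$$

Both functions satisfy the assumptions. Their derivatives agree on $h\mathbb Z$, so the two runs coincide. Now $|F_1'|=g$ outside $(0,h/2)$, and $|F_2'|=g$ outside $(h/2,h)$. Hence $|F_1'(x)|^2+|F_2'(x)|^2\ge g^2$ for every $x$. Taking expectations proves the claim. ∎

**Proof of Proposition 1.** Start at $x_1=0$. Let

$$a=\frac{\alpha}{\sqrt{3/2-1/(2T)}}\in[\alpha/2,\alpha],\qquad g=\frac{T^{-1/4}}{80},\qquad \mathcal I=[-a-20\alpha T^{1/4},\,-a].$$

Choose $\phi:\mathbb R\to[0,1]$ equal to $1$ on $\mathcal I$ and to $0$ at distance at least $1$ from it, with two derivatives bounded by absolute constants. Let $\chi(x)=\sin^2(\pi x/a)\mathbf 1_{[-a,0]}(x)$ if $\alpha\ge1$, and $\chi=0$ otherwise.

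Define $F'=g\phi-\chi$. Then $|F'|\le1$, $F'=g$ on $\mathcal I$, and $F'$ and $F''$ are $C$-Lipschitz. For $x\ge-a$ we have $F(0)-F(x)\le g$. For $x<-a$,

$$F(0)-F(x)\le\alpha/4+2g-(a/2)\mathbf 1_{\alpha\ge1}\le1 .$$

The oracle is exact on $[-a-2\alpha,-a]$. Elsewhere it returns $\pm1$ with mean $F'$. Since $F'(0)\ge0$, with probability at least $1/2$ we have $g_1=1$ and so $x_2=-a$. Condition on this event.

Because $Tv_t\ge g_t^2/2$, every step has length at most $2\alpha$. Exact steps move left. Therefore $x_t\le-a$ for all $t\ge2$.

At the $k$-th noisy step we have $g_t^2=1$ and $Tv_t\ge k/4$. The step size is thus predictable and at most $2\alpha/\sqrt k$. The noisy steps have total leftward drift at most $4\alpha g\sqrt T=\alpha T^{1/4}/20$. Their martingale part has variance at most $4\alpha^2(1+\log T)\le16\alpha^2\sqrt T$. By Kolmogorov's inequality, its absolute value stays below $6\alpha T^{1/4}$ with probability at least $5/9$.

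Each subsequent run of noisy steps starts at or to the right of $-a-4\alpha$. On the last event, it moves left by at most $13\alpha T^{1/4}$. Hence $x_2,\dots,x_T\in\mathcal I$ with probability at least $5/18>1/4$. ∎
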